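# Exact limits on the accuracy of generalized splines for equally spaced data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized smoothing spline is the output of a time-invariant linear control system that starts at rest and is steered optimally past noisy samples of a curve $f$. For $N$ equally spaced samples and noise variance $\sigma^2$, we find the asymptotically smallest mean square error that such a spline can have at the sample points. The system, its dimension and the smoothing parameter may all depend on $N$ and $f$, but not on the observed noise. If $f$ is smooth and $f(0)\ne0$, the answer is $\frac{4\sqrt2}{3\pi}\sigma|f(0)|N^{-1/2}$. If $f$ is smooth with a zero of finite order $k\ge1$ at the origin, it is a constant times $N^{-4k/(4k+1)}$, and we identify the constant.

**Keywords and phrases.** Optimal control, smoothing splines, linear systems, lower bounds.

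## 1. Introduction

Suppose that we observe $f(t_j)+\epsilon_j$ at the times $t_j=j/N$, $j=1,\dots,N$. Here $f:[0,1]\to\mathbb R$, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. We ask how accurately $f$ can be recovered by a spline generated by a linear control system, if the best system for the purpose is used. For smooth curves that vanish to at most finite order at $t=0$, we show that this order alone decides the best rate.

The splines in question were developed by Sun, Egerstedt and Martin [13]. Egerstedt and Martin [1] showed that, for a fixed system and smoothing parameter, the noise is removed in the limit and the spline tends to a smoothed version of $f$. They examined the speed of convergence by experiments on a sine curve, and noticed a lag near the origin caused by the zero initial state. One might hope to remove the bias and the lag by a better system and a smaller smoothing parameter. We determine how much can be gained in this way.

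The closest earlier results concern a fixed penalty. Rice and Rosenblatt [10] showed that boundary behavior can dominate the error of the classical cubic smoothing spline. Saturation theorems, such as those of Neubauer [7] for Tikhonov regularization and of Li, Zhang and Lin [5] for kernel ridge regression, bound the rate that one given operator can deliver. For a kernel with eigenvalues of order $j^{-2r}$, the barrier is $N^{-4r/(4r+1)}$. This exponent tends to one as $r$ grows, so these results do not limit what a better system might do. Our lower bounds hold for all systems at once, including unstable ones and ones whose dimension grows with $N$, and their constants are exact.

We work with the systems of [1],

$$\dot x=Ax+bu,\qquad x(0)=0,\qquad y=cx, \tag{1.1}$$

where $u$ and $y$ are scalar, $(A,b,c)$ is constant, controllable and observable, and $cb=0$. Three definitions are needed.

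**Definition 1.1.** For $\lambda>0$, the generalized spline $y^\epsilon$ is the output of (1.1) under the control that minimizes

$$\frac1N\sum_{j=1}^N\big(y(t_j)-f(t_j)-\epsilon_j\big)^2+\lambda\int_0^1u(t)^2\,dt .$$

**Definition 1.2.** Its risk is

$$R_N=\mathbb E\,\frac1N\sum_{j=1}^N\big(y^\epsilon(t_j)-f(t_j)\big)^2 .$$

We write $R_N^*(f)$ for the infimum of $R_N$ over all $\lambda>0$ and all systems (1.1), of all dimensions.

**Definition 1.3.** For real $e\in L_2[0,1]$, put

$$\gamma_e(\tau)=\int_{|\tau|}^1e(t)f(t-|\tau|)\,dt\quad(|\tau|\le1),\qquad \gamma_e(\tau)=0\quad(|\tau|>1).$$

Let $\mathcal C_f$ be the convex cone of those $e$ for which $\gamma_e$ is a positive definite function, in the non-strict sense. With the norm and inner product of $L_2[0,1]$, set

$$M(f)=\sup\{\langle e,f'\rangle:\ e\in\mathcal C_f,\ \|e\|\le1\}.$$

Let $\alpha=f^{(k)}(0)$ be the first nonzero term of $f(0),f'(0),\dots$, and assume $f\in C^{k+2}[0,1]$. We will prove that, as $N\to\infty$,

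$$R_N^*(f)\sim\frac{4\sqrt2}{3\pi}\,\frac{\sigma|\alpha|}{\sqrt N}\qquad\text{if }k=0, \tag{1.2}$$

$$R_N^*(f)\sim(4k+1)\left(\frac{\alpha^4}{4M(f)^2}\right)^{\frac1{4k+1}}\left(\frac{\kappa_k\sigma^2}{4kN}\right)^{\frac{4k}{4k+1}}\qquad\text{if }k\ge1, \tag{1.3}$$

where

$$\kappa_k=\frac1\pi\int_0^\infty\frac{d\xi}{(1+\xi^{2k})^2}=\frac{2k-1}{4k^2\sin(\pi/2k)} .$$

In (1.3) we have $0<M(f)\le\|f'\|$, and $M(f)=\|f'\|$ when $f'$ is nonnegative and monotone.

Thus no choice of system recovers a nonzero constant faster than $N^{-1/2}$, or a sine starting at zero faster than $N^{-4/5}$. For comparison, the minimax rate on a Sobolev ball of order $m\ge1$ is $N^{-2m/(2m+1)}$ [8, 12]. No deterministic choice of system and $\lambda$ attains that rate. This remains so when the ball is restricted to curves with $f(0)=\dots=f^{(k-1)}(0)=0$, provided $m>2k$.

In Section 2 we show that the tracking error determines the power spectrum of the optimal control. This is a sampled, finite-horizon relative of Kalman's return difference identity [2]. Delayed copies of that control then show that a spline with a small bias must transmit noise over a wide band. Section 3 proves (1.2) with the help of a logarithmic integral of the kind used for step tracking in [6, 9, 11]. Section 4 proves (1.3), and Section 5 gives examples.

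## 2. Basic results

We allow complex functions, and identify $v\in\mathbb C^N$ with the step function equal to $v_j$ on $(t_{j-1},t_j]$, where $t_0=0$. Then $\|v\|^2=N^{-1}\sum|v_j|^2$. Let $f_N=(f(t_j))_j$.

Let $g(t)=ce^{At}b$, let $\mathcal Gu=g*u$ on $[0,1]$, and let $Lu$ be the vector of samples of $\mathcal Gu$. For a data vector $d$, the optimal control satisfies $\lambda u=L^*(d-Lu)$. Its sampled output is $Sd$, where

$$S=LL^*(\lambda+LL^*)^{-1}=L(\lambda+L^*L)^{-1}L^* .$$

Consequently

$$R_N=\|(I-S)f_N\|^2+\frac{\sigma^2}{N}\operatorname{tr}S^2, \tag{2.1}$$

and the spectral theorem gives

$$0\le S\le I,\qquad\|(I-S)L\|\le\sqrt\lambda,\qquad\|(I-S)LL^*\|\le\lambda. \tag{2.2}$$

For fixed $N$ and $\lambda$, (2.1) is defined for every real $g\in L_2[0,1]$ and is continuous in $g$. Nonzero polynomials vanishing at zero are dense in $L_2[0,1]$, and each is the impulse response of a system (1.1). Hence **the infimum defining $R_N^*(f)$ may be taken over all real $g\in L_2[0,1]$.**

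The first lemma will be used for the upper bounds.

**Lemma 2.1.** *Let $g$ be absolutely continuous, let $\Gamma=|g(0)|+\int_0^1|g'|$, and let $s_j$ be the singular values of $\mathcal G$. Then $\|L-\mathcal G\|\le\Gamma/N$ and*

$$(\operatorname{tr}S^2)^{1/4}\le\Big(\sum_j\frac{s_j^4}{(s_j^2+\lambda)^2}\Big)^{1/4}+\Gamma\lambda^{-1/2}N^{-3/4}.$$

*Suppose also that $g$ comes from a minimal $n$-dimensional system whose transfer function $W$ has no nonzero imaginary pole. Then $\mathcal G$ differs by rank at most $n+1$ from the operator that annihilates constants and multiplies $e^{2\pi ijt}$ by $W(2\pi ij)$ for $j\neq0$.*

*Proof.* For $y=\mathcal Gu$ we have $\|y'\|\le\Gamma\|u\|$, and replacing $y$ by its samples changes it by at most $\|y'\|/N$. So corresponding singular values of $L$ and $\mathcal G$ differ by at most $\Gamma/N$. The function $s/\sqrt{s^2+\lambda}$ has Lipschitz constant $\lambda^{-1/2}$, and $L$ has rank at most $N$. The triangle inequality in $\ell_4$ gives the trace bound.

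Finally, for an input of mean zero, the response from rest differs from the periodic response by a free motion $ce^{At}x_0$. □

For the lower bounds, let $Z$ be the delay $(Zv)_j=v_{j-1}$, with $v_0=0$, and write $\hat v(z)=\sum_jv_jz^{j-1}$. If $a$ is a polynomial, then $a(Z)v$ corresponds to $a\hat v$ modulo $z^N$. The symbol $\oint$ denotes the mean over $z=e^{i\theta}$, and $\|\cdot\|_p$ denotes the associated norms. Put

$$e=(I-S)f_N,\qquad\beta=\|e\|,\qquad F=f_N-f(0)\mathbf 1,$$

$$w=f(0)-(1-z)\hat e,\qquad\rho=\widehat{(I-Z)F},\qquad p=2N\langle e,(I-Z)F\rangle .$$

**Lemma 2.2.** *Let $f\in C^2[0,1]$. For every real $g\in L_2[0,1]$ and every $\lambda>0$ the following hold, with $C$ depending only on $f$.*

*(a) The sequence $\gamma_l=\langle e,Z^{|l|}f_N\rangle$, $l\in\mathbb Z$, is positive definite.*

*(b) We have $|p|\le C\beta$. There is a real trigonometric polynomial $q$ of mean zero such that*

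$$\|q\|_\infty\le C\beta,\qquad\|q\|_2\le C\beta N^{-1/2},\qquad\Phi:=f(0)^2-|w|^2+p+q\ge0 .$$

*(c) For every $v\in\mathbb C^N$, the vector $Y=(w+\rho)(Z)v$ satisfies*

$$|\langle Y,v\rangle|^2\le\langle Sv,v\rangle\Big(\|Y\|^2+\frac1N\oint|\hat v|^2\Phi\Big). \tag{2.3}$$

*Proof.* Let $u$ be the optimal control for the noiseless data, extended by zero to the line. Then $\lambda u=L^*e$ and $Lu=f_N-e$. The system is time-invariant and starts at rest, so for $l\ge0$ the control $u(\cdot-l/N)$ has sampled output $Z^l(f_N-e)$. Therefore

$$\lambda\int_{\mathbb R}u(t)u(t-l/N)\,dt=\langle e,Z^{|l|}(f_N-e)\rangle\qquad(l\in\mathbb Z).$$

The left side is a positive definite sequence. Its Fourier series is thus

$$\phi=\sum_l\gamma_lz^l-\frac{|\hat e|^2}N\ge0,$$

which proves (a).

Next,

$$N|1-z|^2\sum_l\gamma_lz^l=2N(\gamma_0-\gamma_1)-2N\sum_{l\ge1}(\gamma_{l-1}-2\gamma_l+\gamma_{l+1})\cos l\theta .$$

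Split $f_N=f(0)\mathbf 1+F$, and set $e_j=0$ for $j>N$. The constant part contributes $f(0)\sum_{j>l}e_j$ to $N\gamma_l$, and hence $2f(0)\operatorname{Re}[(1-z)\hat e]$ to the right side. The part $F$ contributes $p+q$, where

$$q=-2\sum_{l\ge1}\Big(\sum_je_{j+l-1}d_j\Big)\cos l\theta,\qquad d=(I-Z)^2F .$$

Subtracting $|1-z|^2|\hat e|^2$ gives $N|1-z|^2\phi=\Phi$, so $\Phi\ge0$. Since $d_1=O(N^{-1})$ and $d_j=O(N^{-2})$ for $j\ge2$, we have $\sum|d_j|\le C/N$. Young's inequality gives both bounds on $q$, and the Cauchy–Schwarz inequality gives the bound on $p$.

For (c), put $a=(1-z)\hat v=\sum a_lz^l$ and $\tilde u=\sum a_lu(\cdot-l/N)$. Then $L\tilde u=a(Z)(f_N-e)=Y$, and

$$\lambda\|\tilde u\|^2\le\lambda\int_{\mathbb R}|\tilde u|^2=\oint|a|^2\phi=\frac1N\oint|\hat v|^2\Phi .$$

Since $S=L(\lambda+L^*L)^{-1}L^*$, the Cauchy–Schwarz inequality gives

$$|\langle L\tilde u,v\rangle|^2\le\langle Sv,v\rangle\big(\|L\tilde u\|^2+\lambda\|\tilde u\|^2\big),$$

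and (2.3) follows. □

We apply (2.3) to the vectors $v_\theta=(\chi_je^{-ij\theta})_j$. For any $N\times N$ matrix $T$ and any weights $\chi_j$, orthogonality gives

$$\frac1{2\pi}\int_{-\pi}^\pi\|Tv_\theta\|^2d\theta=\frac1N\sum_{j,l}|T_{jl}|^2|\chi_l|^2. \tag{2.4}$$

If $0\le\chi_j\le1$, then $\|v_\theta\|\le1$ and $\langle Sv_\theta,v_\theta\rangle$ is even in $\theta$. Hence

$$\frac1\pi\int_0^\pi\langle Sv_\theta,v_\theta\rangle^2\,d\theta\le\frac1N\operatorname{tr}S^2. \tag{2.5}$$

## 3. The curve starts away from zero

In this section $f(0)\ne0$, so the spline has to follow a step. The cost of doing so is expressed through $\psi(\xi)=\xi-1-\log\xi\ge0$.

**Lemma 3.1.** *If $E$ is a polynomial and $B=1-(1-z)E$, then*

$$\|E\|_2^2\ge\oint\frac{\psi(|B|^2)}{|1-z|^2}.$$

*Proof.* We have

$$|1-B|^2=\psi(|B|^2)+2\ell,\qquad\ell=\operatorname{Re}(1-B)+\log|B|. \tag{3.1}$$

The function $\ell$ is subharmonic, integrable on the circle, and $O(|1-z|^2)$ near $z=1$. For $0<r<1$, Poisson's inequality gives

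$$\oint\frac{\ell}{|z-r|^2}\ge\frac{\ell(r)}{1-r^2}.$$

The right side tends to zero as $r\to1$. Since $|1-z|\le2|z-r|$ on the circle, dominated convergence gives $\oint\ell/|1-z|^2\ge0$. Now divide (3.1) by $|1-z|^2$ and integrate. □

**Lemma 3.2.** *For $\omega>0$, the minimum $m(\omega)$ of $\psi(\xi)/\omega^2+\xi^2$ over $\xi>0$ is attained at*

$$H_*(\omega)=\frac2{1+\sqrt{1+8\omega^2}},$$

*and $\int_0^\infty m=4\sqrt2/3$.*

*Proof.* The function is convex in $\xi$, and its critical point satisfies $1-\xi=2\omega^2\xi^2$. This gives $H_*$. Integration over level sets gives

$$\int_0^\infty H_*^2\,d\omega=\int_0^12\xi\sqrt{\frac{1-\xi}{2\xi^2}}\,d\xi=\frac{2\sqrt2}3 .$$

Also $m'=-2\psi(H_*)/\omega^3$, and $\omega m(\omega)$ vanishes at $0$ and $\infty$. Integration by parts gives $\int m=2\int\psi(H_*)/\omega^2$, so the two terms of $m$ have equal integrals. □

**Theorem 3.3.** *If $f\in C^2[0,1]$ and $f(0)\ne0$, then (1.2) holds.*

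*Proof.* Dividing the data by $f(0)$, we may assume $f(0)=1$.

*Lower bound.* It suffices to consider a sequence of pairs $(g,\lambda)$ along which $R_N=O(N^{-1/2})$. Then $\beta=O(N^{-1/4})$ and $V:=N^{-1}\operatorname{tr}S^2=O(N^{-1/2})$.

Take $\chi_j=1$ and put $H(\theta)=\langle Sv_\theta,v_\theta\rangle\in[0,1]$. Let $\mathcal F$ be the Fejér mean, $\mathcal Fz^l=(1-|l|/N)_+z^l$, which is a positive contraction on each $L_p$. For polynomials $a$ and integrable functions $\Psi$,

$$\langle a(Z)v_\theta,v_\theta\rangle=(\mathcal Fa)(e^{i\theta}),\qquad\frac1N\oint|\hat v_\theta|^2\Psi=(\mathcal F\Psi)(e^{i\theta}).$$

Lemma 2.2(b) shows that $|w|\le C$. The coefficients of $\rho$ are $O(1/N)$, so $|\rho|\le C$ and $\|\rho\|_2\le CN^{-1/2}$. Since $\|Y\|^2\le\mathcal F|w+\rho|^2$, inequality (2.3) yields

$$|\mathcal F(w+\rho)|^2\le H\,\mathcal F\big(1+p+q+|w+\rho|^2-|w|^2\big)\le H\big(1+C\beta+C\mathcal F|\rho|\big).$$

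Hence $|\mathcal Fw|\le(1+C\beta)H^{1/2}+C(\mathcal F|\rho|)^{1/2}$. By (2.5),

$$\|\mathcal Fw\|_4\le(1+C\beta)V^{1/4}+CN^{-1/4}.$$

On polynomials of degree at most $N$ we have $\mathcal F=1-\frac zN\frac d{dz}$. Therefore

$$B:=1-(1-z)\mathcal F\hat e=\mathcal Fw+\frac{z\hat e}N .$$

The last term has supremum at most $\beta$ and $L_2$ norm $\beta N^{-1/2}$, so its $L_4$ norm is at most $\beta N^{-1/4}$. It follows that

$$\oint|B|^4\le V+o(N^{-1/2}).$$

On the other hand, $N\beta^2=\|\hat e\|_2^2\ge\|\mathcal F\hat e\|_2^2$. Apply Lemma 3.1 with $E=\mathcal F\hat e$, and use $|1-z|\le|\theta|$. This gives

$$\begin{aligned}R_N&\ge\frac1{2\pi}\int_{-\pi}^\pi\Big(\frac{\psi(|B|^2)}{N\theta^2}+\sigma^2|B|^4\Big)d\theta-o(N^{-1/2})\\&\ge\frac\sigma{\pi\sqrt N}\int_0^{\pi\sigma\sqrt N}m(\omega)\,d\omega-o(N^{-1/2}).\end{aligned}$$

Lemma 3.2 completes the lower bound.

*Upper bound.* Define $H_0=1$ and $H_{r+1}=1/(1+2\omega^2H_r)$. These are the convergents of a continued fraction for $H_*$, and the odd ones increase to $H_*$. By induction, $H_{2n}$ is a positive even rational function with limit $1/(n+1)$ at infinity.

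Fix $n$, and now write $H=H_{2n+1}$. Spectral factorization gives real rational functions $D$ and $B$, with all finite zeros and poles in $\operatorname{Re}s<0$, such that

$$|D(i\omega)|^2=2H_{2n}(\omega),\qquad|B(i\omega)|^2=H(\omega),\qquad B(0)=1 .$$

At infinity, $D$ has a finite nonzero limit and $B$ has a simple zero. The transfer function $W(s)=1/(sD(s))$ satisfies

$$1+\frac1{W(s)W(-s)}=\frac1{B(s)B(-s)}. \tag{3.2}$$

Let $g_1,e_1,u_1$ have Laplace transforms $W$, $(1-B)/s$ and $DB$. Then $g_1$ is bounded, the functions $g_1',e_1,u_1$ decay exponentially, and $e_1+g_1*u_1=1$. Moreover,

$$\int_0^\infty g_1(r)e_1(t+r)\,dr=u_1(t)\qquad(t\ge0). \tag{3.3}$$

Indeed, the left side is the sum of the residues of $e^{st}W(-s)(1-B(s))/s$ in $\operatorname{Re}s<0$. By (3.2),

$$W(-s)\frac{1-B(s)}s-D(s)B(s)=\frac{W(-s)}s\Big(1-\frac1{B(-s)}\Big),$$

and the right side has no poles in that half-plane. This proves (3.3).

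The function $(1-B+\log B)/s^2$ is analytic in $\operatorname{Re}s\ge0$ and is $O(|s|^{-2}\log|s|)$ at infinity. Its integral over the imaginary axis therefore vanishes. By (3.1) and Plancherel's theorem,

$$\int_0^\infty e_1^2\,dt=\frac1\pi\int_0^\infty\frac{\psi(H)}{\omega^2}\,d\omega .$$

Let $\Omega$ be a fixed multiple of $\sqrt N$. Take $\lambda=1$ and $g(t)=\Omega g_1(\Omega t)$, whose transfer function is $W(s/\Omega)$. In Lemma 2.1 we then have $\Gamma=O(\Omega)$. Put $\tilde e(t)=e_1(\Omega t)$ and $\tilde u(t)=u_1(\Omega t)$ on $[0,1]$. By (3.3), $\|\tilde u-\mathcal G^*\tilde e\|$ is exponentially small in $\Omega$. Also

$$\mathbf 1=\tilde e+\mathcal G\tilde u=(I+LL^*)\tilde e+L(\tilde u-L^*\tilde e)+(\mathcal G-L)\tilde u .$$

Apply $I-S=(I+LL^*)^{-1}$. Lemma 2.1 and (2.2) give

$$\|(I-S)\mathbf 1\|\le\|\tilde e\|+o(\Omega^{-1/2}).$$

The curve $f-1$ is the response to the control obtained by passing $f'/\Omega$ through $D(s/\Omega)$. This control has norm $O(1/\Omega)$, so $\|(I-S)F\|=O(1/\Omega)$ by (2.2).

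Finally, (3.2) says that $|W|^2/(1+|W|^2)=H$ on the imaginary axis. Lemma 2.1 then gives

$$\operatorname{tr}S^2\le(1+o(1))\sum_{j\ne0}H(2\pi j/\Omega)^2 .$$

Altogether,

$$R_N\le(1+o(1))\Big(\frac1{\pi\Omega}\int_0^\infty\frac{\psi(H)}{\omega^2}\,d\omega+\frac{\sigma^2\Omega}{\pi N}\int_0^\infty H^2\,d\omega\Big). \tag{3.4}$$

Choose $\Omega=\sqrt N/\sigma$. Let $N\to\infty$ and then $n\to\infty$. Since $H_1\le H_{2n+1}\le H_*$, dominated convergence and Lemma 3.2 give (1.2). □

## 4. The main result

We can now treat every finite order of vanishing.

**Theorem 4.1.** *Let $t_j=j/N$, let $k\ge0$, and let $f\in C^{k+2}[0,1]$ satisfy $f^{(j)}(0)=0$ for $j<k$ and $\alpha=f^{(k)}(0)\ne0$. If $k=0$, then (1.2) holds. If $k\ge1$, then $0<M(f)\le\|f'\|$ and (1.3) holds.*

By Theorem 3.3 we may assume $k\ge1$. Put $\Omega=N^{1/(4k+1)}$ and, for $\mu>0$,

$$\Lambda(\mu)=\min_{\xi>0}\Big(\frac{\alpha^4}{4\mu^2}\xi^{-4k}+\sigma^2\kappa_k\xi\Big)=(4k+1)\Big(\frac{\alpha^4}{4\mu^2}\Big)^{\frac1{4k+1}}\Big(\frac{\sigma^2\kappa_k}{4k}\Big)^{\frac{4k}{4k+1}}.$$

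We must show that $\Omega^{4k}R_N^*(f)\to\Lambda(M(f))$.

We first record two facts about $\gamma_e$. Let $\mathcal V$ denote integration from $0$. On $L_2[0,1]$, convolution with $f$ equals $\mathcal V^{k+1}(\alpha+f^{(k+1)}*)$. The two factors commute and the second is invertible. The map $e\mapsto\gamma_e|_{[0,1]}$ is the adjoint of this convolution. Its range therefore contains every polynomial with a zero of order at least $k+1$ at $1$.

Also, $\gamma_e'(0+)=-\langle e,f'\rangle$ and $\gamma_e(1)=\gamma_e'(1)=0$. Taking the Fourier transform of $\gamma_e-\gamma_e''$ gives

$$(1+\omega^2)\int_{\mathbb R}\gamma_e(\tau)e^{-i\omega\tau}d\tau=2\langle e,f'\rangle+\int_{\mathbb R}r(\tau)e^{-i\omega\tau}d\tau \tag{4.1}$$

for a real even function $r\in L_1(\mathbb R)$.

Call $(e,u)$ a *matched pair* if $e\in L_2[0,1]$ is real, $u$ is real and absolutely continuous on $[0,1]$ and zero elsewhere, and

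$$\gamma_e(\tau)=\int u(t)u(t-\tau)\,dt\quad(\tau\in\mathbb R),\qquad u(0)^2=2\langle e,f'\rangle>0 .$$

One such pair comes from $u_0(t)=(1-t)^k$. On $[0,1]$ its autocorrelation is a polynomial with a zero of order $k+1$ at $1$, so it equals $\gamma_{e_0}$ for some $e_0\in\mathcal C_f$. The Fourier transform of $u_0$ is $(1-\varphi(\omega))/(i\omega)$, where $\varphi$ is the Fourier transform of the probability density $k(1-t)^{k-1}$ on $[0,1]$. Thus, for $e=e_0$, the function (4.1) is strictly positive and tends to $1$ at infinity. Hence $2\langle e_0,f'\rangle=1$, the pair $(e_0,u_0)$ is matched, and $M(f)>0$. The inequality $M(f)\le\|f'\|$ is immediate.

**Lemma 4.2.** *We have $\liminf_{N\to\infty}\Omega^{4k}R_N^*(f)\ge\Lambda(M(f))$.*

*Proof.* Consider any sequence of pairs $(g,\lambda)$ along which $\Omega^{4k}R_N$ has a finite limit, and use the notation of Lemma 2.2. Then $\beta=O(\Omega^{-2k})$. After passing to a subsequence, $\Omega^{2k}e$ converges weakly in $L_2[0,1]$ to some $e_\infty$.

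Whenever $l/N\to\tau$, we have $\Omega^{2k}\gamma_l\to\gamma_{e_\infty}(\tau)$. So Lemma 2.2(a) gives $e_\infty\in\mathcal C_f$. Taking means in Lemma 2.2(b) shows that $p\ge0$. Since $N(I-Z)F\to f'$ in $L_2$,

$$\Omega^{2k}p\to P:=2\langle e_\infty,f'\rangle,\qquad0\le P\le2M(f)\liminf\Omega^{2k}\beta. \tag{4.2}$$

Fix $0<\delta<1$ and a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For $\omega\in J=[\delta\Omega,\Omega/\delta]$, let $v$ be the sample vector of $\chi(t)e^{-i\omega t}$. This is $v_\theta$ with $\theta=\omega/N$ and $\chi_j=\chi(t_j)$. We estimate three terms in (2.3).

First,

$$\begin{aligned}(\rho(Z)v)_j&=e^{-i\omega t_j}\int_0^{t_j}f'(s)\chi(t_j-s)e^{i\omega s}ds+O(\Omega/N)\\&=\alpha(-i\omega)^{-k}v_j+O(\Omega^{-k-1}).\end{aligned}$$

Here we integrated by parts $k+1$ times and used $\Omega/N=\Omega^{-4k}$. There are no boundary terms at $s=t_j$, because $\chi$ vanishes near zero.

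Second, $w(Z)v=-\hat e(Z)(I-Z)v$, and

$$((I-Z)v)_j=(1-e^{i\theta})\chi_je^{-ij\theta}+e^{i\theta}(\chi_j-\chi_{j-1})e^{-ij\theta}.$$

Apply (2.4) to each term with $T=\hat e(Z)$, for which $N^{-1}\sum|T_{jl}|^2\le N\beta^2$. This gives

$$\int_J\|w(Z)v\|^2d\omega\le C\Omega^2\beta^2=o(\Omega\cdot\Omega^{-2k}),$$

where the last step uses $k\ge1$.

Third, as a function of $\theta$, the quantity $Q=N^{-1}\oint|\hat v|^2q$ is the convolution of $q$ with a nonnegative kernel of mass at most one. Therefore

$$\int_JQ^2\,d\omega\le2\pi N\|q\|_2^2\le C\beta^2=o(\Omega\cdot\Omega^{-4k}).$$

By Chebyshev's inequality, outside a subset of $J$ of measure $o(\Omega)$ we have, uniformly,

$$\|Y-\alpha(-i\omega)^{-k}v\|=o(\Omega^{-k}),\qquad\frac1N\oint|\hat v|^2\Phi\le p\|v\|^2+o(\Omega^{-2k}).$$

At these frequencies (2.3) gives

$$\langle Sv,v\rangle\ge\frac{\|\chi\|^2-o(1)}{1+p\,\omega^{2k}/\alpha^2}.$$

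Combining this with (2.1), (2.5) and (4.2), we obtain

$$\lim\Omega^{4k}R_N\ge\frac{P^2}{4M(f)^2}+\frac{\sigma^2\|\chi\|^4}\pi\int_\delta^{1/\delta}\frac{d\xi}{(1+P\xi^{2k}/\alpha^2)^2}.$$

The number $P$ does not depend on $\delta$ or $\chi$, so we may let $\delta\to0$ and $\|\chi\|\to1$. Since the left side is finite, $P>0$. The right side becomes

$$\frac{P^2}{4M(f)^2}+\sigma^2\kappa_k\Big(\frac{\alpha^2}P\Big)^{1/(2k)}\ge\Lambda(M(f)).\qquad\square$$

The next lemma builds a system for which $f=\mathcal G\mathcal G^*e$. This is the usual source condition for the best rate in Tikhonov regularization [7].

**Lemma 4.3.** *Let $(e,u)$ be a matched pair. There is an absolutely continuous $g$ with $g*u=f$ on $[0,1]$. For this fixed $g$ and suitable $\lambda=\lambda_N$,*

$$\limsup_{N\to\infty}\Omega^{4k}R_N\le\Lambda\big(\langle e,f'\rangle/\|e\|\big).$$

*Proof.* Convolution with $u$ equals $\mathcal V(u(0)+u'*)$. The second factor is a Volterra operator of the second kind, with inverse $u(0)^{-1}(I+\eta*)$ for some $\eta\in L_1[0,1]$. The function

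$$g=u(0)^{-1}(f'+\eta*f')$$

is absolutely continuous and satisfies $g*u=f$. Furthermore,

$$\mathcal G=\frac\alpha{u(0)}\mathcal V^k(I+K),$$

where $K$ is convolution with an integrable function and hence compact.

The last part of Lemma 2.1, with $W=s^{-k}$, shows that the singular values of $\mathcal V^k$ are asymptotic to $(\pi j)^{-k}$. Writing $K$ as an operator of finite rank plus one of arbitrarily small norm gives

$$s_j\le(1+o(1))\,|\alpha/u(0)|\,(\pi j)^{-k}\qquad(j\to\infty).$$

Fix $\xi>0$ and take $\lambda=\alpha^2u(0)^{-2}(\xi\Omega)^{-2k}$. Since $\lambda^{-1/2}N^{-3/4}\to0$, Lemma 2.1 gives

$$\operatorname{tr}S^2\le(1+o(1))\,\kappa_k\xi\Omega .$$

For $0\le\tau\le1$, the matching condition gives

$$\langle\mathcal G^*e,u(\cdot-\tau)\rangle=\gamma_e(\tau)=\langle u,u(\cdot-\tau)\rangle .$$

Convolution with $u$ has dense range, so $\mathcal G^*e=u$. Thus

$$f_N=Lu=LL^*e+L(\mathcal G^*-L^*)e .$$

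By (2.2) and Lemma 2.1,

$$\|(I-S)f_N\|\le\lambda\|e\|+O(\sqrt\lambda/N)=(1+o(1))\lambda\|e\|.$$

Substitute both estimates in (2.1), use $u(0)^2=2\langle e,f'\rangle$, and minimize over $\xi$. □

*Proof of Theorem 4.1.* In view of Lemmas 4.2 and 4.3, it suffices to show that the first members of matched pairs are dense in $\mathcal C_f$.

Take an element of $\mathcal C_f$, add a small positive multiple of $e_0$, and call the sum $e$. Then the function (4.1) is bounded below by a positive constant, and $P=2\langle e,f'\rangle>0$.

We use Krein's factorization theorem [3] in the following form. Suppose that a strictly positive function on the line is the sum of a constant $P>0$ and the Fourier transform of a real even integrable function. Then it equals $|X(i\omega)|^2$, where $X-\sqrt P$ is the Laplace transform of a real function in $L_1(0,\infty)$ and $X$ has no zeros in $\operatorname{Re}s\ge0$.

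Apply this to (4.1), and let $u$ have Laplace transform $X(s)/(1+s)$. Then $u$ is absolutely continuous on $[0,\infty)$, $u(0)=\sqrt P$, and its autocorrelation is $\gamma_e$.

The transform of $u$ is outer, so the delays of $u$ span a dense subspace of $L_2(0,\infty)$ by the Beurling–Lax theorem [4]. Since $\gamma_e(1+\tau)=0$ for $\tau\ge0$, the restriction of $u(\cdot+1)$ to $(0,\infty)$ is orthogonal to all these delays. Hence $u$ vanishes beyond $1$, and $(e,u)$ is matched. □

## 5. Examples

Some systems below have $cb\ne0$. Placing the lag $1/(1+\delta_Ns)$ in series adds one state and restores $cb=0$. If $\delta_N\to0$ fast enough, the asymptotic risk is unchanged, by the continuity noted in Section 2.

Suppose first that $f(0)\ne0$. The best constant in (1.2) is $4\sqrt2/(3\pi)\approx0.600$. The proof of Theorem 3.3 comes within any prescribed tolerance of it with systems whose dimension does not depend on $N$. The simplest is the single integrator, corresponding to $n=0$. For it, (3.4) with $\Omega=2\sqrt N/\sigma$ gives the constant $1/\sqrt2\approx0.707$. As $n\to\infty$, the squared gains of these systems tend to

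$$\frac{H_*}{1-H_*}=\frac{1+\sqrt{1+8\omega^2}}{4\omega^2}.$$

This is the gain of an integrator at low frequencies and of a half-order integrator at high frequencies.

Next let $k\ge1$, and suppose that $f'$ is nonnegative and monotone. Then

$$-\gamma_{f'}'(\tau)=\int_\tau^1f'(t)f'(t-\tau)\,dt$$

is nonnegative and nonincreasing on $[0,1]$, and vanishes at $1$. So $\gamma_{f'}$ is convex on $[0,\infty)$, and it is positive definite by Pólya's criterion. Hence $M(f)=\|f'\|$. In particular,

$$R_N^*(t)\sim5\Big(\frac14\Big)^{1/5}\Big(\frac{\sigma^2}{16N}\Big)^{4/5},\qquad R_N^*\Big(\sin\frac{\pi t}2\Big)\sim5\Big(\frac{\pi^2}8\Big)^{1/5}\Big(\frac{\sigma^2}{16N}\Big)^{4/5}.$$

The pair $(e_0,u_0)$ gives small systems that attain the best rate. For $f(t)=t$ we have $u_0=1-t$ and $e_0=t$, and Lemma 4.3 produces the unstable system $\dot y=y+u$. Its asymptotic risk is at most $(4/3)^{1/5}<1.06$ times the optimum. For $f(t)=\sin\nu t$ with $\nu\ne0$, the kind of curve used in [1], the same choice of $u_0$ produces

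$$W(s)=\frac{\nu s^2}{(s-1)(s^2+\nu^2)}.$$

This system attains the rate $N^{-4/5}$, and Theorem 4.1 shows that no sequence of systems has a faster rate.

Finally, the lower bounds need both the zero initial state and time invariance. With a free initial state, the double integrator reproduces straight lines, and its risk for them tends to $2\sigma^2/N$ as $\lambda\to\infty$. With time-varying coefficients, take $\dot x=b(t)u$, $x(0)=0$ and $y=f(t)x$, where $b\neq0$ is supported in $(0,t_1)$. The Grammian is then a multiple of $f_Nf_N^T$, and for $f_N\ne0$ the risk tends to $\sigma^2/N$ as $\lambda\to0$.
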